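\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Smallest Trust Region for Linear Temporal Difference Learning\\ from Independent Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Keeping successive value estimates close is a common way to regularize reinforcement learning. The Gradient-DD algorithm of Zhu and Murray is derived from such a trust region, which bounds the squared change of the value estimate by a parameter $\mu$. We determine how small this change can asymptotically be, for linear approximation and i.i.d.\ transitions with nonsingular moment matrices. Our lower bounds hold for every algorithm and almost every distribution on a finite set of transitions. Let $\tau$ and $\Lambda$ be the trace and the largest eigenvalue of the efficient covariance of the value estimate. Convergence to the temporal difference fixed point forces the mean-squared change at step $n$ to reach $(1-o(1))\tau/n^3$ infinitely often. Asking for mean-squared error $g\tau/n$, with $1<g\le2$, multiplies this bound by $g^2/(4(g-1))$. A hard constraint $\mu_n=c\log\log n/n^3$, imposed for all large $n$, has a threshold at $c=\Lambda/2$. Below it convergence has probability zero, and above it the efficient limiting distribution is achievable. We match both bounds at linear cost per step. Finally, on a two-state task, Gradient-DD with any fixed regularization and the usual decaying step sizes exceeds the attainable mean-squared change by a factor of order at least $(1-\gamma)^{-4}$.
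\end{abstract}

\section{Introduction}

Gradient temporal difference algorithms such as GTD2 \cite{Sutton} learn a linear value function from off-policy data at a cost linear in the number of features. Zhu and Murray \cite{ZM} proposed to improve GTD2 by discouraging large changes of the value estimate. Their algorithm, Gradient-DD, comes from minimizing the projected Bellman error subject to
\begin{equation}\label{eq:tr}
\|V_{w}-V_{w_{n-1}}\|_D^2\le\mu ,
\end{equation}
or with $\kappa$ times the left side added as a penalty. Their convergence theorem treats a constant $\kappa$. It does not say how small the changes become, or how small they could be made by a better algorithm.

In this work we find the limit of this approach. Fast convergence alone does not give small changes. An estimate that absorbs each observation at once, such as a sample mean, has squared changes of order $n^{-2}$. An algorithm can move less by spreading the effect of an observation over later steps, but it then lags behind its data. If it moves too little, it never makes up the lag.

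We compute this trade-off exactly, for the sampling model of \cite{ZM} with finitely many possible transitions. If \eqref{eq:tr} is required on average, accuracy and change are tied by an explicit curve at the scale $n^{-3}$ (Theorems \ref{thm:ms} and \ref{thm:pen}). If it is required at every late step, there is a sharp threshold at the scale $n^{-3}\log\log n$ (Theorems \ref{thm:hard} and \ref{thm:con}). The lower bounds allow unlimited memory and computation and hold for almost every problem. The matching algorithms post-process Gradient-DD and keep its linear cost. Post-processing matters: on a two-state task with horizon $H=1/(1-\gamma)$, it lowers the mean-squared change from order at least $H^6/n^3$ to $(H^2+1)/n^3$ (Theorem \ref{thm:gdd}).

\subsection{Related Work}

Trust regions are widely used for policies \cite{Schulman}. The step-to-step change of learned predictions, known as churn, has been measured and regularized in deep reinforcement learning \cite{Schaul,Tang}. Lower bounds for gradient temporal difference methods \cite{Dalal} and for momentum \cite{Ganesh} concern the error of particular recursions. Our bounds concern the change, and they apply to all algorithms.

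Closest in aim is the work of Chakraborty, Luo and Barber \cite{CLB} on estimation under stability constraints. They limit the effect of replacing or deleting a data point, in the worst case or on average over the points. For a bounded mean they find a sharp transition at changes of order $1/n$. The constraint \eqref{eq:tr} limits only the response to the newest point. This permits changes of order $n^{-3/2}$ and gives a different trade-off.

Closest to the hard constraint are the bounds of Farrell \cite{Farrell} and of Duchi and Haque \cite{DH}, which show that a time-uniform error bound must have order at least $\sqrt{\log\log n/n}$. With the triangle inequality they already give the order of Theorem \ref{thm:hard} in a minimax sense. We use a version with the exact constant and include its proof for completeness. The main new point for the hard constraint is the converse: the triangle inequality loses nothing, in any dimension.

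Our proofs use Le Cam's Bayesian approach to efficiency bounds at almost every parameter (see \cite{vdV}), iterate averaging \cite{PJ}, polynomially weighted averaging \cite{SZ}, and Lindley's queueing recursion \cite{Lindley}. We know of no earlier determination of the curve or of the threshold.

\section{Trust regions for off-policy temporal difference learning}

\subsection{Problem definition and background}

At step $n$ the learner observes $z_n=(x_n,r_n,x_n')$, where $x_n,x_n'\in\mathbb R^p$ are the features of a state and its successor and $r_n$ is the reward. The distribution $D$ of the first state need not be stationary for the target policy. With discount rate $\gamma$, put
\[
d_n=x_n-\gamma x_n',\qquad A=\E[x_nd_n^\top],\qquad C=\E[x_nx_n^\top].
\]
For $V_w(s)=w^\top x(s)$ we have $\|V_w\|_D^2=w^\top Cw=:\|w\|_C^2$. We write $|\cdot|$ for the Euclidean norm. Throughout we assume:
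\begin{itemize}
\item[(A1)] the $z_n$ are i.i.d.\ and bounded;
\item[(A2)] $A$ and $C$ are nonsingular.
\end{itemize}
The TD fixed point is $w^*=A^{-1}\E[r_nx_n]$. Define
\[
\psi_n=A^{-1}x_n(r_n-d_n^\top w^*),\qquad \Sigma=\E[\psi_n\psi_n^\top],\qquad \tau=\tr(C\Sigma),\qquad \Lambda=\lambda_{\max}(C\Sigma).
\]
The $\psi_n$ have mean zero, and $\Sigma$ is the efficient asymptotic covariance, that of least-squares TD.

An \emph{algorithm} is any sequence $y_n\in\mathbb R^p$ of measurable functions of $z_1,\dots,z_n$ and an independent random seed. With $\ell_n=\log\log n$, we measure its error, its mean-squared change and its pathwise change by
\[
R=\limsup_n n\,\E\|y_n-w^*\|_C^2,\quad
S=\limsup_n n^3\,\E\|y_n-y_{n-1}\|_C^2,\quad
L=\limsup_n \frac{n^3}{\ell_n}\|y_n-y_{n-1}\|_C^2 .
\]
If $y_n\to w^*$ in probability, then Minkowski's inequality and $\sum_{j>n}j^{-3/2}\le2n^{-1/2}$ give
\begin{equation}\label{eq:R4S}
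R\le4S .
\end{equation}

No lower bound can hold on every problem, since a constant algorithm is correct on some of them. We therefore fix any finite set $\mathcal Z$ of transitions and let $\Theta$ be the set of distributions with support $\mathcal Z$ that satisfy (A2). We assume that $\Theta$ is nonempty. Since $\det A$ and $\det C$ are polynomials in the probabilities, $\Theta$ is then open and has full Lebesgue measure in the simplex. ``Almost every problem'' refers to this measure.

\subsection{Gradient-DD learning}

Given step sizes $\alpha_n>0$ and a constant $\kappa\ge0$, the updates of \cite{ZM} are
\begin{equation}\label{eq:gdd}
\begin{aligned}
\eta_n&=\eta_{n-1}+\alpha_n(r_n-d_n^\top w_{n-1}-x_n^\top\eta_{n-1})x_n,\\
w_n&=w_{n-1}-\kappa\alpha_nx_nx_n^\top(w_{n-1}-w_{n-2})+\alpha_nd_nx_n^\top\eta_{n-1}.
\end{aligned}
\end{equation}
We have shifted the index so that $w_n$ uses $n$ transitions. Initial values are arbitrary and deterministic. The case $\kappa=0$ is GTD2 with a single step size.

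\section{Learning with the smallest changes}\label{sec:alg}

In this section we give one rule for the penalty and one for the constraint. Both run \eqref{eq:gdd} internally with $\alpha_n=\alpha n^{-2/3}$, for any $\alpha>0$ and $\kappa\ge0$, and follow the average $\bar w_n=\frac1n\sum_{j=0}^{n-1}w_j$. The trust region is applied to the reported estimate $y_n$.

\paragraph{The penalty rule.} Fix $\nu\ge1$, let $y_1=\bar w_1$, and set
\begin{equation}\label{eq:pen}
y_n=\arg\min_y\Big\{\|y-\bar w_n\|_C^2+\frac n\nu\|y-y_{n-1}\|_C^2\Big\}
=y_{n-1}+\frac{\nu}{n+\nu}(\bar w_n-y_{n-1}).
\end{equation}
Here the weight of the penalty grows linearly with $n$.

\paragraph{The constraint rule.} Fix $c>0$ and let $\mu_n=c\ell_n/n^3$. Divide time into blocks $(n_k,n_{k+1}]$, where
\[
n_0=16,\qquad n_{k+1}=n_k+\lceil h_kn_k\rceil,\qquad h_k=\ell_{n_k}^{-1/3}.
\]
Put $y_n=0$ for $n\le n_0$. Block $k$ has target $T_k=\bar w_{n_k}$ and direction $v_k=T_k-y_{n_k}$. Call the block \emph{complete} if $y_{n_{k+1}}=T_k$.
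\begin{enumerate}
\item If no block $j<k$ with $n_j\ge\sqrt{n_k}$ is complete, jump to $T_k$ and stay there during block $k$. Otherwise use steps 2 and 3.
\item Stay still for $\lceil\sqrt{n_k}\rceil$ steps, and let $N_k^2$ be the average of $(x_n^\top v_k)^2$ over these steps.
\item At each remaining step $n$ of the block, add $\sqrt{\mu_n}\,v_k/N_k$ to $y$, stopping on reaching $T_k$. If $N_k=0$, move to $T_k$ at once.
\end{enumerate}
Step 2 estimates $\|v_k\|_C$ without forming a matrix. Both rules therefore use $O(p)$ memory and $O(p)$ operations per step.

\section{Lower Bounds and Convergence Analysis}

In this section we state the two lower bounds and show that the rules above match them. Full proofs are in the Appendix. Define
\[
F(g)=\begin{cases}\infty,& g\le1,\\ g^2/(4(g-1)),&1<g\le2,\\ 1,& g\ge2.\end{cases}
\]

\begin{theorem}\label{thm:ms}
Fix any algorithm. For almost every problem in $\Theta$, if $\tau>0$ and $y_n\to w^*$ in probability, then $S\ge\tau F(R/\tau)$.
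\end{theorem}

\begin{proof}[Proof sketch]
Under a prior on problems, the error splits into the posterior variance, about $\tau/n$, and the squared lag behind the posterior mean, about $(R-\tau)/n$. A step can lower the error only by reducing the lag, so it gains at most about $2\sqrt{S(R-\tau)}/n^2$. To keep the error at $R/n$ it must gain $R/n^2$. See Section \ref{app:ms}.
\end{proof}

\begin{theorem}\label{thm:pen}
Under (A1) and (A2), the penalty rule with $\nu\ge1$ has
\[
R=\frac{2\nu}{2\nu-1}\,\tau,\qquad S=\frac{\nu^2}{2\nu-1}\,\tau ,
\]
and both upper limits are limits. Thus $S=\tau F(R/\tau)$ when $\tau>0$. Its pathwise change satisfies $L\ge2\Lambda$ almost surely.
\end{theorem}

As $\nu$ ranges over $[1,\infty)$, the ratio $R/\tau$ covers $(1,2]$, so the whole curve is attained. The least possible change is $S=\tau$, and it doubles the error. An error ten percent above $\tau/n$ costs $S=3.025\,\tau$, and full efficiency forces $S=\infty$.

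\begin{theorem}\label{thm:hard}
Fix any algorithm. For almost every problem in $\Theta$, the event $\{y_n\to w^*,\ L<\Lambda/2\}$ has probability zero.
\end{theorem}

\begin{theorem}\label{thm:con}
Suppose that (A1) and (A2) hold and $c>\Lambda/2$. Then the constraint rule satisfies $y_n\to w^*$ and $L\le c$ almost surely, and $\sqrt n(y_n-w^*)$ converges in distribution to $\mathcal N(0,\Sigma)$.
\end{theorem}

\begin{proof}[Proof sketch]
The distance that can be traveled after step $n$ is about $2\sqrt{c\ell_n/n}$. Any algorithm is at distance about $\sqrt{2\Lambda\ell_n/n}$ or more from $w^*$ infinitely often, which gives Theorem \ref{thm:hard}. For Theorem \ref{thm:con}, the same quantity bounds the entire \emph{length} of the polygon through the targets between times $n$ and $qn$, for fixed $q$. The distance to the target then behaves like a queue that empties regularly. See Sections \ref{app:hard} and \ref{app:con}.
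\end{proof}

Suppose that \eqref{eq:tr} must hold with $\mu_n=c\ell_n/n^3$ for all but finitely many $n$. Exceptions are needed because the radii $\sqrt{\mu_n}$ are summable. If $c<\Lambda/2$, learning fails on almost every problem. If $c>\Lambda/2$, the constraint rule with a parameter in $(\Lambda/2,c)$ complies and has the same limiting distribution as least-squares TD.

Zhu and Murray observe that the penalty and the constraint are equivalent for a single update. Over a whole run the two rules differ. Those that are optimal in mean square need a value of $\mu_n$ at least four times the threshold.

\section{A Two-State Task}

We now compare Gradient-DD itself with these limits. Take two states with tabular features. Let the state and its successor be independent and uniform, and let the reward be an independent uniform sign. Put $\gamma=1-1/H$ with $H\ge2$. Then $w^*=0$, $C=I/2$, and $A$ is symmetric with eigenvalues $1/(2H)$ and $1/2$. Hence $C\Sigma=A^{-2}/4$ and $\tau=H^2+1$.

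\begin{theorem}\label{thm:gdd}
On this task, let $\kappa\ge0$ be any constant, and suppose that $\alpha_n\to0$ and $n\alpha_n\to a\in(0,\infty]$. Then the Gradient-DD iterates $y_n=w_n$ have $S\ge3H^6/128$.
\end{theorem}

\begin{proof}[Proof sketch]
Reward noise keeps $\E|\eta_n|^2$ at order $\alpha_n$, so $S$ has order at least $a^3$. The slowest mode decays quickly enough for $S$ to be finite only if $a\ge H^2/2$. The difference term is of lower order in both estimates. See Section \ref{app:gdd}.
\end{proof}

The hypothesis covers the tapered schedules of \cite{ZM} and all schedules $\alpha n^{-\beta}$ with $0<\beta\le1$. On the same task the penalty rule with $\nu=1$ has $S=H^2+1$. At $\gamma=0.99$ the ratio exceeds two million, whatever the value of $\kappa$.

\section{Conclusion and discussion}

We have determined how far the trust region behind Gradient-DD can be tightened under independent sampling, both on average and along each run. Algorithms of linear cost match both limits, while a constant difference penalty can be far from the first.

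The results have several limitations. They are asymptotic, and the constraint rule is designed to establish the threshold rather than for short runs. The critical case $c=\Lambda/2$ is open. The lower bounds exclude a null set of problems, so an algorithm tailored to a lower-dimensional family might do better on that family. Markovian trajectories and nonlinear approximation remain to be studied.

\appendix
\section{Appendix}

We write $\omega_n=\sqrt{2\ell_n/n}$ and $\bar\psi_n=\frac1n\sum_{i\le n}\psi_i$. Implicit constants may depend on the problem and on fixed parameters. Besides the usual concentration inequalities and limit theorems, we use two facts.
\begin{itemize}
\item \emph{Anderson's lemma} \cite[Lemma 8.5]{vdV}. If $Z$ is a centered Gaussian vector and $f\ge0$ has convex symmetric sublevel sets, then $\E f(Z-v)\ge\E f(Z)$ for all $v$.
\item \emph{L\'evy's Borel--Cantelli lemma} \cite[Theorem 12.15]{Williams}. If $(\mathcal G_k)$ is a filtration and $E_k\in\mathcal G_{k+1}$, then infinitely many $E_k$ occur almost surely on $\{\sum_k\Pr(E_k\mid\mathcal G_k)=\infty\}$.
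\end{itemize}

\subsection{Two lemmas on the posterior}

Let $|\mathcal Z|=m+1$. We may assume $m\ge1$, since otherwise $\Sigma=0$. Identify a problem with the vector $\theta\in\mathbb R^m$ of its first $m$ probabilities. For the lower bounds we draw $\theta$ uniformly from the simplex and then draw the data. Let $\mathcal F_n$ be generated by $z_1,\dots,z_n$ and the seed, and let $\Pi_n$ be the law of $\theta$ given $\mathcal F_n$. Let $\hat\theta_n$ be the empirical frequencies. Put $\hat w_n=w^*(\hat\theta_n)$ if $\hat\theta_n\in\Theta$, and $\hat w_n=0$ otherwise.

\begin{lemma}\label{lem:post}
Fix a data sequence with $\hat\theta_n\to\theta_0\in\Theta$.
\begin{itemize}
\item[(a)] Under $\Pi_n$, the vector $\sqrt n(w^*(\theta)-\hat w_n)$ converges in distribution to $\mathcal N(0,\Sigma(\theta_0))$.
\item[(b)] If $t>0$ and $v^\top\Sigma(\theta_0)v>t^2$, then for either sign and all large $n$,
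\[
\Pi_n\Big(|\theta-\hat\theta_n|\le\frac{\log n}{\sqrt n},\ \ \pm v^\top(w^*(\theta)-\hat w_n)\ge t\omega_n\Big)\ge\frac1{\log n}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $h=\sqrt n(\theta-\hat\theta_n)$ and $\Omega(\theta)=\operatorname{diag}(\theta)-\theta\theta^\top$. The posterior density is proportional to $\exp(-n\,\mathrm{KL}(\hat\theta_n\|\theta))$. Uniformly on $|h|\le\log n$, Taylor's formula gives
\[
n\,\mathrm{KL}(\hat\theta_n\|\theta)=\tfrac12h^\top\Omega(\hat\theta_n)^{-1}h+o(1),\qquad
\sqrt n(w^*(\theta)-\hat w_n)=J(\hat\theta_n)h+o(1),
\]
where $J$ is the Jacobian of $w^*$. Pinsker's inequality gives $n\,\mathrm{KL}\ge|h|^2/2$ everywhere, so $|h|>\log n$ contributes $o(1)$ to the normalizing integral. Hence, uniformly on $|h|\le\log n$, the density of $h$ is $1+o(1)$ times that of $\mathcal N(0,\Omega(\hat\theta_n))$.

Differentiating $Aw^*=\E[rx]$ shows that column $i$ of $J$ is the value of $\psi$ at the $i$th element of $\mathcal Z$ minus its value at the last one. Thus $J\Omega J^\top=\Sigma$, which proves (a). The Gaussian tail probability in (b) is $(\log n)^{-t^2/(v^\top\Sigma(\theta_0)v)+o(1)}$. The Gaussian mass of $|h|>\log n$ is smaller than every power of $1/n$. This proves (b).
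\end{proof}

\begin{lemma}\label{lem:bayes}
Let $E\subset\Theta$ have positive measure, and let $Q$ be positive definite with $\tr(Q\Sigma(\theta))>t$ on $E$. For any $\mathcal F_n$-measurable vectors $m_n$,
\[
\liminf_n n\,\E\big[\|m_n-w^*(\theta)\|_Q^2\ \big|\ \theta\in E\big]>t .
\]
\end{lemma}

\begin{proof}
Fix $M$ and put $Y_n=\min\{n\|m_n-w^*(\theta)\|_Q^2,M\}$. Since $\theta=\lim\hat\theta_n$ almost surely, martingale convergence gives $\Pi_n(E)\to1_E(\theta)$ almost surely and in $L^1$. Therefore
\[
\E[1_E(\theta)Y_n]=\E\big[\Pi_n(E)\,\E(Y_n\mid\mathcal F_n)\big]+o(1).
\]
The functions $y\mapsto\min\{\|y-v\|_Q^2,M\}$ are bounded and Lipschitz uniformly in $v$. Their expectations therefore converge uniformly in $v$ under Lemma \ref{lem:post}(a). By Anderson's lemma, almost surely
\[
\liminf_n\E(Y_n\mid\mathcal F_n)\ge\int\min\{\|y\|_Q^2,M\}\,\mathcal N(0,\Sigma(\theta))(dy).
\]
Apply Fatou's lemma and let $M\to\infty$. The lower limit in the statement is at least the average of $\tr(Q\Sigma(\theta))$ over $E$, which exceeds $t$.
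\end{proof}

\subsection{Proof of Theorem \ref{thm:ms}}\label{app:ms}

Suppose that the claim fails on a set of positive measure. At each point of this set $S<\infty$, so $R<\infty$ by \eqref{eq:R4S}. The function $F$ is continuous on $(1,\infty)$ and tends to infinity at $1$. We can therefore choose positive rationals $s,t$ and a rational $\bar g>1$ with
\[
S<s<tF(\bar g),\qquad t<\tau,\qquad R<\bar gt .
\]
Choose also a rational positive definite $Q\preceq C$ with $\tr(Q\Sigma)>t$. Finally choose an integer $N\ge|w^*|$ such that, for all $n\ge N$,
\begin{equation}\label{eq:unif}
\E_\theta\|y_n-y_{n-1}\|_Q^2\le s/n^3,\qquad \E_\theta\|y_n-w^*\|_Q^2\le\bar gt/n .
\end{equation}
There are countably many choices, so one of them works on a set $E$ of positive measure. For the rest of the proof we condition on $\theta\in E$.

Let $m_n$ be the conditional mean of $w^*(\theta)$ given $\mathcal F_n$, and put
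\[
R_n=\E\|y_n-w^*\|_Q^2,\qquad R_n^*=\E\|m_n-w^*\|_Q^2 .
\]
By Lemma \ref{lem:bayes}, $R_n^*\ge t/n$ for large $n$. Hence $g_n=nR_n/t$ lies in $[1,\bar g]$ for large $n$. Both $y_n$ and $y_{n-1}$ are $\mathcal F_n$-measurable, so
\[
\E\|y_n-m_n\|_Q^2=R_n-R_n^*,\qquad \E\|y_{n-1}-m_n\|_Q^2=R_{n-1}-R_n^* .
\]
The triangle inequality in $L^2$ and \eqref{eq:unif} give
\[
R_{n-1}\le R_n+2\sqrt{sn^{-3}(R_n-t/n)}+sn^{-3}.
\]
Multiplying by $(n-1)/t$, we obtain
\[
g_n-g_{n-1}\ge\frac1n\Big(g_n-2\sqrt{(s/t)(g_n-1)}\Big)-\frac{s}{tn^2}.
\]
Now $s/t<F(\bar g)=\min_{1<g\le\bar g}g^2/(4(g-1))$. The expression in parentheses is therefore bounded below by a positive constant on $[1,\bar g]$. Summing over $n$ gives $g_n\to\infty$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:hard}}\label{app:hard}

We first show that, almost surely under the joint law,
\begin{equation}\label{eq:lil}
\limsup_n\|y_n-w^*\|_C/\omega_n\ge\sqrt\Lambda .
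\end{equation}
Fix a rational vector $v$ and a rational $t>0$. In this proof $n_k=k!$. Let $\epsilon_k\in\{-1,1\}$ be the sign of $v^\top(\hat w_{n_k}-y_{n_k})$, with $\epsilon_k=1$ at zero. Define
\[
E_k=\{\epsilon_kv^\top(\hat w_{n_{k+1}}-\hat w_{n_k})\ge t\omega_{n_k}\}\in\mathcal F_{n_{k+1}},\qquad
E_k'=\{|\hat\theta_{n_{k+1}}-\theta|>n_k^{-1/2}\}.
\]
Hoeffding's inequality gives $\Pr(E_k')\le2me^{-2k/m}$. So almost surely only finitely many $E_k'$ occur, and $\sum_k\Pr(E_k'\mid\mathcal F_{n_k})<\infty$.

Consider a data sequence with limit $\theta_0\in\Theta$ and $v^\top\Sigma(\theta_0)v>t^2$. Apply Lemma \ref{lem:post}(b) at time $n_k$, with sign $\epsilon_k$ and a constant slightly larger than $t$. On the event of that lemma and outside $E_k'$, both $\theta$ and $\hat\theta_{n_{k+1}}$ lie in a ball around $\theta_0$ on which $w^*$ is Lipschitz. Then $|\hat w_{n_{k+1}}-w^*(\theta)|=O(n_k^{-1/2})=o(\omega_{n_k})$, and $E_k$ occurs. Thus, for large $k$,
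\[
\Pr(E_k\mid\mathcal F_{n_k})\ge\frac1{k\log k}-\Pr(E_k'\mid\mathcal F_{n_k}).
\]
By L\'evy's lemma, infinitely many $E_k$ occur almost surely on $\{v^\top\Sigma(\theta)v>t^2\}$. On $E_k\setminus E_k'$, the choice of $\epsilon_k$ gives $|v^\top(w^*-y_{n_k})|\ge(t-o(1))\omega_{n_k}$. This holds for all rational $v$ and $t$ simultaneously. Since $|v^\top y|\le\|v\|_{C^{-1}}\|y\|_C$ and $\sup_v v^\top\Sigma v/\|v\|_{C^{-1}}^2=\Lambda$, we obtain \eqref{eq:lil}.

By Fubini's theorem, \eqref{eq:lil} holds almost surely for almost every fixed problem. If $y_n\to w^*$ and $L<c$, then for large $n$
\[
\|y_n-w^*\|_C\le\sum_{j>n}\sqrt{c\ell_j}\,j^{-3/2}=(\sqrt{2c}+o(1))\,\omega_n .
\]
Hence $2c\ge\Lambda$ for every $c>L$. \qed

\subsection{A lemma on averaged Gradient-DD}

Put $\rho_n=(\eta_n,w_n-w^*)$, $u_n=w_n-w_{n-1}$ and $\xi_n=(A\psi_n,0)$. Then \eqref{eq:gdd} reads
\begin{equation}\label{eq:rho}
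\rho_n=\rho_{n-1}+\alpha_n\big(\xi_n-G_n\rho_{n-1}-\kappa(0,x_nx_n^\top u_{n-1})\big),\qquad
G_n=\begin{pmatrix}x_nx_n^\top&x_nd_n^\top\\-d_nx_n^\top&0\end{pmatrix}.
\end{equation}
Let $G=\E G_n$. The next lemma adapts the argument of \cite{PJ}.

\begin{lemma}\label{lem:avg}
If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $\E|\rho_n|^2\to0$. If $\alpha_n=\alpha n^{-2/3}$, then $\bar w_n-w^*=\bar\psi_n+e_n$ with $\E|e_n|^2=O(n^{-4/3})$.
\end{lemma}

\begin{proof}
If $(\eta,w)$ is a complex unit eigenvector of $G$, its eigenvalue has real part $\bar\eta^\top C\eta$. This is positive, because $\eta=0$ would force $Aw=0$. So there is a positive definite $W$ with $G^\top W+WG=I$.

Put $\Phi_n=\E[\rho_n^\top W\rho_n]$ and $U_n=\E|u_n|^2$. Expand \eqref{eq:rho} and apply Young's inequality to the cross term with $u_{n-1}$. For some constants $c_0,K>0$,
\begin{align*}
\Phi_n&\le(1-2c_0\alpha_n)\Phi_{n-1}+K\alpha_nU_{n-1}+K\alpha_n^2(1+\Phi_{n-1}+U_{n-1}),\\
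U_n&\le K\alpha_n^2(\Phi_{n-1}+U_{n-1}).
\end{align*}
For large $n$, the sum $Y_n=\Phi_n+U_n$ thus satisfies $Y_n\le(1-c_0\alpha_n)Y_{n-1}+K\alpha_n^2$. This gives $Y_n\to0$.

For $\alpha_n=\alpha n^{-2/3}$ we have $\alpha_{n-1}/\alpha_n=1+o(\alpha_n)$. Induction then gives $Y_n=O(\alpha_n)$, and so $U_n=O(\alpha_n^3)$. Dividing \eqref{eq:rho} by $\alpha_n$ and summing,
\[
G\sum_{j=1}^n\rho_{j-1}=\sum_{j=1}^n\xi_j-\sum_{j=1}^n\frac{\rho_j-\rho_{j-1}}{\alpha_j}-\sum_{j=1}^n(G_j-G)\rho_{j-1}-\kappa\sum_{j=1}^n(0,x_jx_j^\top u_{j-1}).
\]
In $L^2$, the second sum on the right is $O(n^{1/3})$ by summation by parts. The third is a martingale of norm $O(n^{1/6})$, and the fourth is $O(\log n)$. Since $G^{-1}\xi_j=(0,\psi_j)$, the claim follows.
\end{proof}

We also record that $\E[\bar\psi_i\bar\psi_j^\top]=\Sigma/\max(i,j)$. Consequently increments of $\bar\psi$ over disjoint intervals are uncorrelated. For $i<j$, the increment $\bar\psi_j-\bar\psi_i$ has covariance $(1/i-1/j)\Sigma$ and is uncorrelated with $\bar\psi_n$ for all $n\ge j$.

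\subsection{Proof of Theorem \ref{thm:pen}}

By \eqref{eq:pen}, $y_n-y_{n-1}=\frac\nu n(\bar w_n-y_n)$. Also $y_n=\sum_{j\le n}\pi_{nj}\bar w_j$, with nonnegative weights that sum to one. Since $\prod_{l=j+1}^n\frac l{l+\nu}\le\frac{j+1}{n+1}$, we have $\pi_{nj}=O(1/n)$ uniformly in $j$. Put $f_n=\bar\psi_n-\sum_j\pi_{nj}\bar\psi_j$. Lemma \ref{lem:avg} gives, with remainders measured in $L^2$,
\begin{equation}\label{eq:f}
y_n-w^*=\bar\psi_n-f_n+O(n^{-2/3}),\qquad y_n-y_{n-1}=\frac\nu n\big(f_n+O(n^{-2/3})\big).
\end{equation}
We have $f_1=0$ and $f_n=\frac n{n+\nu}(f_{n-1}+\bar\psi_n-\bar\psi_{n-1})$. So $f_n$ is uncorrelated with $\bar\psi_n$, and its covariance is $\phi_n\Sigma$, where
\[
\phi_n=\Big(\frac n{n+\nu}\Big)^2\Big(\phi_{n-1}+\frac1{n(n-1)}\Big).
\]
Equivalently, $n\phi_n=\big(1-\frac{2\nu-1+o(1)}n\big)(n-1)\phi_{n-1}+\frac{1+o(1)}n$. Hence $n\phi_n\to1/(2\nu-1)$, and \eqref{eq:f} gives the values of $R$ and $S$.

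For the last claim assume $\Lambda>0$, and let $u$ be a top unit eigenvector of $C^{1/2}\Sigma C^{1/2}$. Then
\[
u^\top C^{1/2}f_n=\sum_{i\le n}c_{ni}\,u^\top C^{1/2}\psi_i,\qquad
c_{ni}=\frac1n-\sum_{j=i}^n\frac{\pi_{nj}}j=O\Big(\frac{1+\log(n/i)}n\Big).
\]
Take $n=k!$. The terms with $i\le(k-1)!$ have $\sum c_{ni}^2=O(\log^2k/(kn))$. By Hoeffding's inequality and Borel--Cantelli, their sum is almost surely $O(n^{-1/2})$. By Markov's inequality, the same holds along this subsequence for the $O(n^{-2/3})$ remainders in \eqref{eq:f}.

The sums over $(k-1)!<i\le k!$ are independent for different $k$ and have variance $(1+o(1))\Lambda/((2\nu-1)n)$. Let $0<t^2<\Lambda/(2\nu-1)$. By the Berry--Esseen theorem, whose error here is $O(\log n/\sqrt n)$, each exceeds $t\omega_n$ with probability at least $1/(k\log k)$ for large $k$. This therefore happens infinitely often almost surely. By \eqref{eq:f}, $L\ge2\nu^2\Lambda/(2\nu-1)\ge2\Lambda$. \qed

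\subsection{Proof of Theorem \ref{thm:con}}\label{app:con}

Here $n_k$ are the block boundaries of Section \ref{sec:alg}. Put $X_k=\|T_k-T_{k-1}\|_C$. For fixed $q>1$, let $k^*$ be the least index with $n_{k^*}\ge qn_k$. Then $n_{k^*}\le2qn_k$ and $k^*-k=O(\ell_{n_k}^{1/3})$. Each interval $[2^i,2^{i+1})$ contains $O((\log i)^{1/3})$ block boundaries, so
\begin{equation}\label{eq:sum}
\sum_k(\log n_k)^{-1-\delta}<\infty\qquad\text{for every }\delta>0 .
\end{equation}

\begin{lemma}\label{lem:len}
Let $q>1$ and $t>\sqrt\Lambda$. Almost surely $T_k\to w^*$, and $\sum_{j=k+1}^{k^*}X_j\le t\omega_{n_k}$ for all large $k$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:avg}, $\Pr(|e_{n_j}|>n_j^{-3/5})=O(n_j^{-2/15})$, which is summable by \eqref{eq:sum}. So almost surely $T_k\to w^*$, and the remainders contribute $o(\omega_{n_k})$ to the sum. It remains to bound $\sum_j|D_j|$, where $D_j=C^{1/2}(\bar\psi_{n_j}-\bar\psi_{n_{j-1}})$.

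Choose $t'>\sqrt\Lambda$ and $\varepsilon>0$ with $(1+\varepsilon)t'<t$. Take a finite set $\mathcal U$ of unit vectors such that $|y|\le(1+\varepsilon)\max_{u\in\mathcal U}u^\top y$ for all $y$. Fix $u_{k+1},\dots,u_{k^*}\in\mathcal U$ and put $Z=\sum_ju_j^\top D_j$. The $D_j$ are uncorrelated, so
\[
\operatorname{Var}Z\le\Lambda\sum_{j=k+1}^{k^*}\Big(\frac1{n_{j-1}}-\frac1{n_j}\Big)\le\frac\Lambda{n_k}.
\]
Grouped by observation, $Z$ is a sum of independent centered terms. Each is $O(1/n_k)$, because for every $i$
\[
\sum_{j=k+1}^{k^*}\Big|\frac{1\{i\le n_j\}}{n_j}-\frac{1\{i\le n_{j-1}\}}{n_{j-1}}\Big|\le\frac2{n_k}.
\]
Bernstein's inequality gives $\Pr(Z>t'\omega_{n_k})\le\exp(-(1+2\delta)\ell_{n_k})$ for some $\delta>0$ and all large $k$. There are only $|\mathcal U|^{k^*-k}=\exp(O(\ell_{n_k}^{1/3}))$ choices of the $u_j$. Therefore, for large $k$,
\[
\Pr\Big(\sum_j|D_j|>(1+\varepsilon)t'\omega_{n_k}\Big)\le(\log n_k)^{-1-\delta}.
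\]
We conclude by \eqref{eq:sum} and Borel--Cantelli.
\end{proof}

The proof of the theorem has three steps.

First, we derive a recursion for the gap $\Delta_k=\|y_{n_{k+1}}-T_k\|_C$. By Hoeffding's inequality and Borel--Cantelli, the average of $x_nx_n^\top$ over the first $\lceil\sqrt{n_k}\rceil$ steps of block $k$ tends to $C$ almost surely. Hence $N_k=(1+o(1))\|v_k\|_C$. Apart from jumps, every step thus has squared length at most $(1+o(1))\mu_n$. Fix $c'\in(\Lambda/2,c)$ and put
\[
B_k=2\sqrt{c'\ell_{n_k}}\,\big(n_k^{-1/2}-n_{k+1}^{-1/2}\big).
\]
The pause takes a vanishing fraction of a block, so the distance available in block $k$ is eventually at least $B_k$. Since $\|v_k\|_C\le\Delta_{k-1}+X_k$, almost surely for large $k$,
\begin{equation}\label{eq:queue}
\Delta_k\le(\Delta_{k-1}+X_k-B_k)^+ .
\end{equation}

Second, we show that there are finitely many jumps. Choose $q$ and $t$ with $\sqrt\Lambda<t<\sqrt{2c'}(1-q^{-1/2})$. By telescoping and Lemma \ref{lem:len}, almost surely for large $k$,
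\[
\sum_{j=k+1}^{k^*}B_j\ge\big(\sqrt{2c'}(1-q^{-1/2})-o(1)\big)\omega_{n_k}>\sum_{j=k+1}^{k^*}X_j .
\]
Suppose that such a block $k$ is complete and none of $k+1,\dots,k^*$ is. Iterating \eqref{eq:queue} gives $0<\Delta_{k^*}\le\sum_j(X_j-B_j)<0$, which is impossible. So every late complete block $k$ is followed by another with index at most $k^*$. No jump occurs in these blocks, because $n_{k^*}\le2qn_k\le n_k^2$. Step 1 of the rule guarantees infinitely many complete blocks. Hence jumps eventually stop, and $L\le c$.

Third, we compare $y_n$ with its target. Let $n$ lie in a late block $j$, and let $k$ be the last complete block before $j$. Then $j\le k^*$. By \eqref{eq:queue},
\[
\|y_n-T_j\|_C\le\Delta_{j-1}+X_j\le X_j+\sum_{k<i<j}(X_i-B_i)^+ .
\]
The right side is at most $t\omega_{n_k}$, so $y_n\to w^*$ almost surely. Since $(X-B)^+\le X^2/(4B)$, it is also at most
\[
\Gamma_j=X_j+\sum_{i:\ n_j/(2q)\le n_i\le n_j}\frac{X_i^2}{4B_i}.
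\]
By Lemma \ref{lem:avg}, $\E X_i^2=O(h_i/n_i)$, while $B_i$ has order $h_i\sqrt{\ell_{n_i}/n_i}$. The sum has $O(\ell_n^{1/3})$ terms, so $\E\Gamma_j=O(\ell_n^{-1/6}n^{-1/2})$. Thus $\sqrt n(y_n-T_j)\to0$ in probability. Finally $n/n_j\to1$, and $\sqrt{n_j}(T_j-w^*)$ converges in distribution to $\mathcal N(0,\Sigma)$ by Lemma \ref{lem:avg} and the central limit theorem. \qed

\subsection{Proof of Theorem \ref{thm:gdd}}\label{app:gdd}

We may assume $S<\infty$, so that $\E|u_n|^2=O(n^{-3})$. Lemma \ref{lem:avg} gives $\E|\rho_n|^2\to0$, and then \eqref{eq:R4S} gives $\E|w_n|^2=O(1/n)$. On this task $\xi_n=(r_nx_n,0)$.

First, we bound $\eta_n$ in terms of $S$. By \eqref{eq:gdd},
\[
\alpha_nd_nx_n^\top\eta_{n-1}=u_n+\kappa\alpha_nx_nx_n^\top u_{n-1},
\]
and the last term is $o(n^{-3/2})$ in $L^2$. We have $C=I/2$ and $\E[|d_n|^2\mid x_n]=1-\gamma+\gamma^2\ge3/4$. Hence
\begin{equation}\label{eq:eta}
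S\ge\frac3{16}\limsup_n n^3\alpha_n^2\,\E|\eta_{n-1}|^2 .
\end{equation}

Second, we bound $S$ in terms of $a$. Note that $\rho^\top G\rho=|\eta|^2/2$ and $|\xi_n|=1$. Because $r_n$ is an independent sign, $\xi_n$ is orthogonal in $L^2$ to the other terms of \eqref{eq:rho}. Therefore
\[
\E|\rho_n|^2\ge\E|\rho_{n-1}|^2-\alpha_n\E|\eta_{n-1}|^2+\alpha_n^2-\kappa\alpha_n\E[w_{n-1}^\top u_{n-1}].
\]
The last term is $O(\alpha_nn^{-2})=o(\alpha_n^2)$. If $\limsup\E|\eta_{n-1}|^2/\alpha_n<1$, then $\E|\rho_n|^2$ would eventually be strictly increasing and could not tend to zero. So this upper limit is at least one, and \eqref{eq:eta} gives $S\ge3a^3/16$. In particular $a<\infty$. Since $a>0$, \eqref{eq:eta} also gives $\E|\rho_n|^2=O(1/n)$.

Third, we bound $a$. Let $e=(1,1)/\sqrt2$. The span of $(e,0)$ and $(0,e)$ is invariant under $G$ and $G^\top$, and $G$ acts on it as
\[
\frac12\begin{pmatrix}1&1/H\\-1/H&0\end{pmatrix}.
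\]
This matrix has the eigenvalue $\lambda=(1-\sqrt{1-4/H^2})/4\le H^{-2}$. Its left eigenvector has nonzero first coordinate, so $G$ has a left eigenvector $v=(e,\beta e)$ for $\lambda$. Put $q_n=v^\top\rho_n$. Given the past, $q_n$ has mean $(1-\lambda\alpha_n)q_{n-1}+O(\alpha_n|u_{n-1}|)$. Its conditional variance is at least $\alpha_n^2/2$, the contribution of the reward. Thus
\[
\E q_n^2\ge(1-2\lambda\alpha_n)\E q_{n-1}^2+\alpha_n^2/2-O(n^{-3}).
\]
The sequence $Z_n=n\E q_n^2$ is bounded, and it satisfies
\[
Z_n\ge Z_{n-1}+\frac{(1-2\lambda a)Z_{n-1}+a^2/2-o(1)}n .
\]
This is impossible if $2\lambda a\le1$. Hence $a>H^2/2$, and $S\ge3a^3/16\ge3H^6/128$. \qed

\end{document}
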